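\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Disp}{Disp}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\bS}{\bm S}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cV}{\mathcal V}
\newcommand{\cF}{\mathcal F}
\newcommand{\U}{\mathsf U}
\newcommand{\Ujoint}{\mathsf U_{\mathrm{joint}}}
\newcommand{\Useq}{\mathsf U_{\mathrm{seq}}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\eps}{\varepsilon}

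\begin{document}

\title{Exact Decomposition of Joint Wasserstein Disparity:\\ Audit-Controlled Games and a Sharp Chain Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A joint Wasserstein disparity measures how much the law of a score varies across intersectional groups. For scalar scores and categorical attributes, Fernandes Machado, Jamotton and Charpentier decompose it exactly by a monotone game. Their game can charge an attribute at a step where the corresponding conditional audit is zero. We construct a monotone game with the same total in which each increment is at most four times the conditional audit and vanishes exactly under conditional parity. The score may take values in any separable Hilbert space, and the attributes may be continuous and dependent. The constant four is optimal among all exact decompositions, already for three-valued scores and independent binary attributes. No game built from Hilbert-space projections achieves any finite constant. We also prove a chain rule for the audits themselves: with $d$ attributes, every sequential audit lies between $1/\{4\cos^2(\pi/(2d+1))\}$ and $d$ times the joint disparity. The upper factor is optimal for every $d$, and the lower factor is optimal for $d\le3$ and as $d\to\infty$. Consequences include a Shapley allocation with an exact null-player criterion and a dimension-free Efron--Stein inequality in Wasserstein space.
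\end{abstract}

\section{Introduction}
A score can satisfy demographic parity for each sensitive attribute and still violate it on their intersections \cite{kearns}. One response is to measure the dispersion $\Ujoint$ of all intersectional score laws around their Wasserstein barycenter. Another is to reveal the attributes in some order, audit each one conditionally on its predecessors, and add the results to obtain a sequential audit $\Useq^\pi$ \cite{hu,fjc}.

Fernandes Machado, Jamotton and Charpentier \cite{fjc} show that these two quantities vanish together, but that either can exceed the other. Their main theorem obtains an exact decomposition of $\Ujoint$ from a different source, the conditional expectations of the random quantile function of the score. This requires a scalar score. It also separates the decomposition from the audits: an attribute independent of the score can receive a positive first increment. Two questions follow. Can $\Ujoint$ be decomposed exactly into terms that the audits control? And how much joint disparity can accumulate behind many small conditional audits? For the second question, the triangle inequality loses a factor proportional to the number of attributes.

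We answer both questions with the optimal universal constant $4$, in every dimension. The main step is a modification of $W_2^2$ that changes it by at most a factor of two and has a Jensen gap, under mixture, of at most four times the Wasserstein variance. The modified cost is known. It is a weak transport cost in the sense of \cite{grst} and, up to a factor, the variance-penalized cost of Alibert, Bouchitt\'e and Champion \cite{abc}. Our contribution is the bound on its Jensen gap and the resulting sharp decomposition. The constants have a precedent in Gao's union bound for products of orthogonal projections \cite{gao} and its weighted form \cite{kmw}, which guided our choice of weights. The alternating signs in our extremal example, and the quadratic form they produce, also occur in the tightness examples for that bound \cite[Section~3.6]{ov}. Related decompositions appear in sensitivity analysis \cite{owen,fort}, Fr\'echet and linearized-transport analysis of variance \cite{dubey,wilson}, and Shapley-based fairness analysis of classifiers \cite{amri}. We know of no earlier bound on $\Ujoint/\Useq^\pi$ that is uniform in the number of attributes, even for scalar scores.

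\paragraph{Contributions.}
First, Theorem~\ref{thm:main} gives the monotone exact decomposition of \cite[Theorem~1]{fjc} for Hilbert-valued scores and general attributes, by a new game whose increments are optimally controlled by the audits. Second, Theorem~\ref{thm:chain} turns the equality of zero sets into a two-sided chain rule. Third, we derive a Shapley allocation whose zero shares characterize conditional parity, and an Efron--Stein inequality for independent attributes. Fourth, we show that changing the game is necessary, because no projection game can be controlled by the audits. Examples and proofs are in the appendix.

\section{Joint audits and conditional laws}\label{sec:audits}
Let the score $Z$ take values in a separable real Hilbert space $(\HH,|\cdot|)$, for instance $\R^m$, with $\E|Z|^2<\infty$. The coordinates of $\bS=(S_1,\ldots,S_d)$ take values in standard Borel spaces and have an arbitrary joint law. For $A\subseteq[d]=\{1,\ldots,d\}$, put
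\[
S_A=(S_j)_{j\in A},\qquad \nu_A=\Law(Z\mid S_A),\qquad \rho=\nu_\varnothing=\Law(Z).
\]
Let $\cP_2$ be the Polish space of laws $\mu$ on $\HH$ with $m_2(\mu)=\int|x|^2\,d\mu<\infty$, under the distance $W_2$. A \emph{random law} is a random element $\xi$ of $\cP_2$ with $\E m_2(\xi)<\infty$. We write $\E\xi$ for its mixture, so that $\E(\nu_B\mid S_A)=\nu_A$ whenever $A\subseteq B$. Its barycentric dispersion \cite{agueh} is
\[
\Disp(\xi)=\inf_{\beta\in\cP_2}\E W_2^2(\xi,\beta).
\]
The conditional, marginal and joint audits are
\[
\U_{B\mid A}=\E\Bigl[\inf_{\beta\in\cP_2}\E\{W_2^2(\nu_{A\cup B},\beta)\mid S_A\}\Bigr],
\qquad \U_A=\Disp(\nu_A),\qquad \Ujoint=\U_{[d]}.
\]
The inner infimum is measurable, since it can be restricted to a countable dense set. We abbreviate $\{j\}$ to $j$ in subscripts. For an ordering $\pi$, let
\[
A_k^\pi=\{\pi(1),\ldots,\pi(k)\},\qquad
u_k=\U_{\pi(k)\mid A_{k-1}^\pi},\qquad
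\Useq^\pi=\sum_{k=1}^du_k,
\]
with $A_0^\pi=\varnothing$. For scalar $Z$ and finitely supported $\bS$, these are the definitions of \cite{fjc}.

\paragraph{Projection games.}
Any square-integrable function $q(\bS)$ with values in a Hilbert space defines a \emph{projection game}
\[
\cV_q(A)=\E\|M_A-M_\varnothing\|^2,\qquad M_A=\E\{q(\bS)\mid S_A\}.
\]
The game $\cV$ of \cite{fjc} takes $q(\bS)\in L^2(0,1)$ to be the quantile function of $\nu_{[d]}$. Their Theorem~1 states that $\cV(B)-\cV(A)=\E\|M_B-M_A\|^2\ge0$ for $A\subseteq B$, that $\cV(\varnothing)=0$ and $\cV([d])=\Ujoint$, and hence that the increments along every ordering sum to $\Ujoint$. Their Appendix~B gives an example with $\U_1=0<\cV(\{1\})$.

\section{A transport information game}\label{sec:game}
For $t\ge0$ and $\mu,\eta\in\cP_2$, define
\begin{equation}\label{eq:Phi}
\Phi_t(\mu,\eta)=\inf_{X\sim\mu,\;Y\sim\eta}
\Bigl\{\E|X-Y|^2+t\,\E|X-\E(Y\mid X)|^2\Bigr\},
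\end{equation}
where the infimum runs over couplings. The second term charges the mean displacement from each starting point. By Jensen's inequality,
\begin{equation}\label{eq:sandwich}
W_2^2(\mu,\eta)\le\Phi_t(\mu,\eta)\le(1+t)W_2^2(\mu,\eta).
\end{equation}
To detect every conditional dependence, we add a standard distance between characteristic functions $\widehat\mu(w)=\int e^{i\langle w,x\rangle}\mu(dx)$. Fix a probability measure $\gamma$ on $\HH$ with full support and $m_2(\gamma)\le1/4$, such as $N(0,I/(4m))$ on $\R^m$. Set
\[
\cC(A)=\E\,\Phi_1(\nu_A,\rho),\qquad
\cK(A)=\E\int|\widehat\nu_A(w)-\widehat\rho(w)|^2\,\gamma(dw),
\]
and define the game
\begin{equation}\label{eq:game}
\cG(A)=\theta\,\cC(A)+(1-\theta)\,\cK(A),\qquad
\theta=\frac{\Ujoint-\cK([d])}{\cC([d])-\cK([d])}.
\end{equation}
If $\Ujoint=0$, take $\theta=1/2$. Otherwise we show that the denominator is positive and $1/5\le\theta<1$.

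\begin{theorem}[Audit-controlled information game]\label{thm:main}
For $A\subseteq B\subseteq[d]$,
\begin{equation}\label{eq:main}
0\le\cG(B)-\cG(A)\le4\,\U_{B\mid A},
\end{equation}
and $\cG(B)=\cG(A)$ if and only if $Z\indep S_B\mid S_A$. Furthermore,
\[
\cG(\varnothing)=0,\qquad \cG([d])=\Ujoint,\qquad
\tfrac15\U_A\le\cG(A)\le4\,\U_A.
\]
In particular, every ordering $\pi$ gives the exact decomposition
\[
\Ujoint=\sum_{k=1}^d\bigl\{\cG(A_k^\pi)-\cG(A_{k-1}^\pi)\bigr\},
\]
whose $k$th term lies in $[0,4u_k]$.

The constant in \eqref{eq:main} is optimal. For every $C<4$, there are independent binary attributes and a score in $\{-1,0,1\}$ for which no set function with values $0$ at $\varnothing$ and $\Ujoint$ at $[d]$ satisfies \eqref{eq:main} with $C$ in place of $4$.
\end{theorem}

The theorem rests on the following inequality for a single reveal step.

\begin{proposition}[Jensen gap under mixture]\label{prop:step}
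Let $\xi$ be a random law, $\eta\in\cP_2$, $t>0$ and $0\le s\le t$. Then $\Phi_t(\E\xi,\eta)\le\E\Phi_t(\xi,\eta)$, and
\begin{equation}\label{eq:step}
\E\,\Phi_s(\xi,\eta)\le\Phi_t(\E\xi,\eta)+\Bigl(2+s+\frac1t\Bigr)\Disp(\xi).
\end{equation}
\end{proposition}

The coefficient of $\Phi_t(\E\xi,\eta)$ is exactly one, so \eqref{eq:step} can be iterated without a loss that grows with the number of steps. The choice $s=t=1$ produces the constant $4$.

\begin{remark}[The audits as a game]\label{rem:naive}
The simpler set function $A\mapsto\U_A$ is also monotone and has the correct endpoints. It satisfies \eqref{eq:main} with no finite constant, even for $d=2$; see Appendix~\ref{app:example}.
\end{remark}

\subsection{A chain rule for conditional audits}
Theorem~\ref{thm:main} implies $\Ujoint\le4\Useq^\pi$. Letting $t$ decrease along the reveal path gives more. Write
\[
\kappa_d=4\cos^2\frac{\pi}{2d+1}.
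\]

\begin{theorem}[Two-sided chain rule]\label{thm:chain}
For every ordering $\pi$,
\begin{equation}\label{eq:chain}
\kappa_d^{-1}\,\Ujoint\le\Useq^\pi\le d\,\Ujoint.
\end{equation}
If $d\ge2$, then also
\begin{equation}\label{eq:weighted}
\Ujoint\le2u_1+4\sum_{k=2}^{d-1}u_k+3u_d.
\end{equation}
The following optimality statements hold already for scalar scores and independent binary attributes.
\begin{enumerate}
\item[(i)] For every $d$, the factor $d$ in \eqref{eq:chain} is optimal.
\item[(ii)] For every $d\ge2$, no coefficient in \eqref{eq:weighted} can be decreased.
\item[(iii)] The supremum of $\Ujoint/\Useq^\pi$ is at least $4-3/d$, and it equals $\kappa_d$ for $d\le3$.
\end{enumerate}
\end{theorem}

Thus the largest factor by which a sequential audit can understate the joint disparity is $(3+\sqrt5)/2\approx2.618$ for two attributes, $4\cos^2(\pi/7)\approx3.247$ for three, and $4$ over all $d$. By (i), no exact decomposition has all its increments bounded \emph{below} by a positive universal multiple of the audits.

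The chain rule also applies to the original quantile game, provided its increments are summed from a given step to the end.

\begin{corollary}[Tail sums of the quantile game]\label{cor:tail}
Let $Z$ be scalar, let $\bS$ have finite support, and put $H_k=\cV(A_k^\pi)-\cV(A_{k-1}^\pi)$. For $0\le j<d$,
\[
\kappa_{d-j}^{-1}\sum_{k>j}H_k\le\sum_{k>j}u_k\le(d-j)\sum_{k>j}H_k.
\]
\end{corollary}

Since $\kappa_1=1$, the case $j=d-1$ is the identity $u_d=H_d$ of \cite[Proposition~2]{fjc}.

\subsection{Allocation without an ordering}
Let $P_j(\pi)$ be the set of predecessors of $j$ in a uniformly random ordering. The Shapley value of $\cG$ is
\[
\psi_j=\E_\pi\bigl[\cG(P_j(\pi)\cup\{j\})-\cG(P_j(\pi))\bigr].
\]

\begin{corollary}[Shares and null players]\label{cor:shapley}
We have $\sum_j\psi_j=\Ujoint$ and $0\le\psi_j\le4\,\E_\pi\U_{j\mid P_j(\pi)}$. Moreover, $\psi_j=0$ if and only if $Z\indep S_j\mid S_A$ for every $A\subseteq[d]\setminus\{j\}$.
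\end{corollary}

A share of size $\psi_j$ is therefore always supported by a conditional audit of $S_j$ of size at least $\psi_j/4$.

\section{Independence and dependence}
\subsection{Independent attributes}
Under independence, it suffices to audit each attribute given all the others.

\begin{proposition}[Wasserstein Efron--Stein inequality]\label{prop:es}
If $S_1,\ldots,S_d$ are mutually independent, then
\begin{equation}\label{eq:es}
\psi_j\le4\,\U_{j\mid[d]\setminus\{j\}},\qquad
\Ujoint\le\kappa_d\sum_{j=1}^d\U_{j\mid[d]\setminus\{j\}}.
\end{equation}
In particular, let $\bS$ be uniform on $\{-1,1\}^d$ and let $\bS^{(j)}$ be $\bS$ with its $j$th sign reversed. Every $f:\{-1,1\}^d\to\cP_2$ satisfies
\begin{equation}\label{eq:enflo}
\E W_2^2\bigl(f(\bS),f(-\bS)\bigr)\le4\sum_{j=1}^d\E W_2^2\bigl(f(\bS),f(\bS^{(j)})\bigr).
\end{equation}
\end{proposition}

For scalar scores, the bound on $\Ujoint$ holds with constant one, by the classical Efron--Stein inequality \cite{es} applied to quantiles. The new case is that of higher dimension, where this embedding is unavailable. Inequality~\eqref{eq:enflo} says that $\cP_2$ has Enflo type~2, with constant at most $2$. See \cite{ann} for the metric geometry of Wasserstein spaces, including the related property of Markov type~2.

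\subsection{Dependent attributes}
The increments of $\cG$ are Jensen gaps, whereas those of a projection game are squared norms. With dependent attributes, no choice of Hilbert-valued representation reconciles the latter form with \eqref{eq:main}.

\begin{proposition}[Obstruction for projection games]\label{prop:nogo}
For every $C>0$, there are a binary score and three categorical attributes such that no projection game $\cV_q$ satisfies both $\cV_q([3])=\Ujoint$ and
\[
\cV_q(A\cup\{j\})-\cV_q(A)\le C\,\U_{j\mid A}\qquad\text{for all }A\subseteq[3],\ j\notin A.
\]
Here $q$ may depend on the whole law of $(Z,\bS)$.
\end{proposition}

\section{Discussion}
A single game can decompose the joint disparity exactly and certify conditional parity at each step. Its increments exceed the audits by at most a factor of four, whatever the number of attributes, the rarity of their intersections, or the dimension of the score.

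The game depends on the auxiliary measure $\gamma$. When $\Ujoint>0$, this choice can be avoided by using $\Ujoint\,\cC(A)/\cC([d])$. The same proof gives all conclusions of Theorem~\ref{thm:main} for this variant, except that a zero increment is no longer shown to imply conditional independence. Both games describe association, and neither has a causal meaning.

Two questions are not settled here. For fixed $d\ge4$, we only locate the supremum of $\Ujoint/\Useq^\pi$ between $4-3/d$ and $\kappa_d$. Also, all our results concern population quantities. For finitely supported laws, \eqref{eq:Phi} is a convex quadratic program, but we have not studied its sampling error.

\appendix

\section{An alternating example}\label{app:example}
For laws on $\R$, the quantile map is an isometry onto a closed convex subset of $L^2(0,1)$. The dispersion is then a Hilbert-space variance, so
\begin{equation}\label{eq:pairs}
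\Disp(\xi)=\tfrac12\E W_2^2(\xi,\xi')\qquad(\HH=\R),
\end{equation}
where $\xi'$ is an independent copy of $\xi$.

\paragraph{Construction.}
Fix $0<\eps<1$ and positive numbers $a_0,\ldots,a_{d-1}$ satisfying
\begin{equation}\label{eq:nested}
a_{r+2}\le a_r\qquad(0\le r\le d-3).
\end{equation}
Put $x_r=(-1)^ra_r$. Let $S_1,\ldots,S_d$ be independent Bernoulli$(\eps)$ variables, and let $L\in\{0,\ldots,d\}$ be the length of their initial run of ones. Let $N$ be an independent nonnegative integer with $\Pbb(N\ge r)=\eps^r$. Define
\[
Z=\begin{cases}x_{\min(N,\,d-1-L)},&L<d,\\0,&L=d.\end{cases}
\]

\begin{lemma}[Audits in the example]\label{lem:example}
For the ordering $(1,\ldots,d)$,
\[
u_k\le\eps^da_{d-k}^2\quad(1\le k\le d),\qquad
\Ujoint\ge(1-\eps)^3\eps^d\Bigl\{a_0^2+\sum_{r=0}^{d-2}(a_r+a_{r+1})^2\Bigr\}.
\]
\end{lemma}

\begin{proof}
Write
\[
\sigma_r=(1-\eps)\sum_{i<r}\eps^i\delta_{x_i},\qquad
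\mu_r=\sigma_r+\eps^r\delta_{x_r},\qquad
\lambda_r=\sigma_r+\eps^r\delta_0.
\]
The full-cell law $\nu_{[d]}$ is $\mu_{d-1-L}$ if $L<d$, and $\lambda_0=\delta_0$ if $L=d$.

\emph{Sequential terms.} Since $\lambda_{r+1}=\eps\lambda_r+(1-\eps)\mu_r$, backward induction on $k$ gives
\[
\Law(Z\mid S_1=\cdots=S_k=1)=\lambda_{d-k}.
\]
After a zero has appeared, further attributes do not change the conditional law. So only the stratum $S_1=\cdots=S_{k-1}=1$, of probability $\eps^{k-1}$, contributes to $u_k$. There, revealing $S_k$ gives $\lambda_{d-k}$ with probability $\eps$ and $\mu_{d-k}$ otherwise. With the reference law $\beta=\mu_{d-k}$,
\[
u_k\le\eps^kW_2^2(\lambda_{d-k},\mu_{d-k})\le\eps^k\eps^{d-k}a_{d-k}^2.
\]

\emph{Joint disparity.} Keep in \eqref{eq:pairs} only the pairs in which exactly one member has $L=0$. This gives
\begin{equation}\label{eq:lower}
\Ujoint\ge(1-\eps)\Bigl\{\eps^dW_2^2(\delta_0,\mu_{d-1})
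+(1-\eps)\sum_{r=0}^{d-2}\eps^{d-1-r}W_2^2(\mu_r,\mu_{d-1})\Bigr\}.
\end{equation}
The atom at $x_0$ shows that $W_2^2(\delta_0,\mu_{d-1})\ge(1-\eps)a_0^2$. For $r\le d-2$, let $J$ be the closed half-line with endpoint $x_{r+1}$ that does not contain $0$. By \eqref{eq:nested}, each $x_i$ with $i\le r$ lies in $J$ if $r-i$ is odd, and at distance at least $a_r+a_{r+1}$ from $J$ if $r-i$ is even. Since $x_r\notin J$,
\[
\mu_r(J)=\sigma_r(J),\qquad \mu_{d-1}(J)\ge\sigma_r(J)+(1-\eps)\eps^{r+1}.
\]
Every coupling of $\mu_r$ with $\mu_{d-1}$ must therefore move mass at least $(1-\eps)\eps^{r+1}$ into $J$ from atoms outside $J$. Hence
\[
W_2^2(\mu_r,\mu_{d-1})\ge(1-\eps)\eps^{r+1}(a_r+a_{r+1})^2.
\]
Substitution in \eqref{eq:lower} completes the proof.
\end{proof}

\paragraph{Three-valued scores.}
If all $a_r$ equal $1$, then $Z\in\{-1,0,1\}$ and
\begin{equation}\label{eq:three}
u_k\le\eps^d,\qquad\Ujoint\ge(1-\eps)^3(4d-3)\eps^d.
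\end{equation}

\paragraph{The audits as a game.}
Take $d=2$, $a_0=1$ and $a_1=a$. Lemma~\ref{lem:example} gives
\[
\liminf_{\eps\downarrow0}\frac{\Ujoint-\U_1}{\U_{2\mid1}}\ge1+(1+a)^2-a^2=2+2a.
\]
As $a$ is arbitrary, the increments of $A\mapsto\U_A$ admit no bound of the form \eqref{eq:main}, as claimed in Remark~\ref{rem:naive}.

\section{Why projection games escape the audits}\label{app:nogo}
\begin{proof}[Proof of Proposition~\ref{prop:nogo}]
Let $0<\delta<1/2$ and $p=(1-\delta-\delta^2)/2$. Consider the four cells below, with $Z\in\{0,1\}$ and $\Pbb(Z=1\mid\bS)=(1+S_2)/2$.
\[
\begin{array}{c|cccc}
\text{cell}&1&2&3&4\\\hline
\text{probability}&\delta^2&\delta&p&p\\
S_1&1&1&0&0\\
S_2&1&-\delta&-\delta&\delta\\
S_3&1&0&0&0
\end{array}
\]
Since $\E(S_2\mid S_1)=0$, we have $\U_1=0$. Since the full-cell law depends only on $S_2$, we have $\U_{1\mid2}=0$. The squared distance $W_2^2$ between Bernoulli laws is the absolute difference of their parameters. The reference $\Law(Z\mid S_3=0)$ thus gives $\U_3\le\delta^2$. Cells 3 and 4 in \eqref{eq:pairs} give $\Ujoint\ge p^2\delta$.

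Suppose that $\cV_q$ has the stated properties. Center $q$, and call its cell values $q_1,\ldots,q_4$. From $\cV_q(\{1\})=0$ we obtain $q_2=-\delta q_1$ and $q_4=-q_3$. The pair $(S_1,S_2)$ determines the cell, so $\cV_q(\{1,2\})=\cV_q(\{2\})$ forces $q_2=q_3$. Hence $q(\bS)=S_2q_1$, and
\[
p^2\delta\le\Ujoint=\|q_1\|^2\,\E S_2^2\le2\delta^2\|q_1\|^2\le2\cV_q(\{3\})\le2C\delta^2.
\]
This is false for small $\delta$, because $p\to1/2$.
\end{proof}

\section{Transport estimates and proofs}\label{app:proofs}
We use the existence of optimal couplings, the gluing of couplings along a common marginal, and joint convexity \cite[Chapter~1 and Theorems~4.1 and~4.8]{villani}. The last property states that any two random laws on the same probability space satisfy
\begin{equation}\label{eq:convex}
W_2^2(\E\xi,\E\zeta)\le\E W_2^2(\xi,\zeta).
\end{equation}
Applied conditionally on $S_A$, with $\xi=\nu_B$ and $\zeta$ constant, it gives $\U_A\le\U_B$ for $A\subseteq B$. We write $\|X\|_2^2=\E|X|^2$.

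\subsection{The one-step inequality}
\begin{lemma}[Continuity]\label{lem:lip}
For $t\ge0$, the map $\mu\mapsto\Phi_t(\mu,\eta)^{1/2}$ is $\sqrt{1+t}$-Lipschitz for $W_2$.
\end{lemma}

\begin{proof}
Let $(X,Y)$ couple $\mu$ and $\eta$, and put $w=W_2(\mu,\mu')$. Adjoin $X'\sim\mu'$, optimally coupled with $X$ and conditionally independent of $Y$ given $X$. Then $\|X'-Y\|_2\le\|X-Y\|_2+w$. Since $\E(Y\mid X,X')=\E(Y\mid X)$, Jensen's inequality gives
\[
\|X'-\E(Y\mid X')\|_2\le\|X'-\E(Y\mid X)\|_2\le\|X-\E(Y\mid X)\|_2+w.
\]
Combine the two bounds by the triangle inequality in $\R^2$, take the infimum over $(X,Y)$, and exchange $\mu$ and $\mu'$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
Assume first that $\xi$ takes finitely many values $\xi_1,\ldots,\xi_n$, with probabilities $p_1,\ldots,p_n$. Put $\mu=\sum_ip_i\xi_i$.

\emph{Convexity.} Let $(X_i,Y_i)$ couple $\xi_i$ and $\eta$, and let $I$ be an independent index with law $(p_i)$. Then $(X_I,Y_I)$ couples $\mu$ and $\eta$. Its quadratic cost is the average of the quadratic costs, and
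\[
\|\E(X_I-Y_I\mid X_I)\|_2^2\le\|\E(X_I-Y_I\mid X_I,I)\|_2^2=\sum_ip_i\|X_i-\E(Y_i\mid X_i)\|_2^2.
\]
Taking infima gives $\Phi_t(\mu,\eta)\le\sum_ip_i\Phi_t(\xi_i,\eta)$.

\emph{A common coupling.} We now prove \eqref{eq:step}, with new variables. Fix $\beta\in\cP_2$. By gluing, choose $R\sim\beta$ and $X_i\sim\xi_i$ such that every pair $(X_i,R)$ is optimal. Let $I$ have law $(p_i)$, independently of these variables, and set
\[
\cF=\sigma(X_1,\ldots,X_n),\qquad X=X_I\sim\mu,\qquad \bar X=\sum_ip_iX_i=\E(X\mid\cF).
\]
For every $y\in\HH$, we have the pointwise identity
\begin{equation}\label{eq:var}
\sum_ip_i|X_i-y|^2=\sum_ip_i|X_i-\bar X|^2+|\bar X-y|^2.
\end{equation}
With $y=R$, it shows that
\[
v:=\|X-\bar X\|_2^2=\sum_ip_i\|X_i-\bar X\|_2^2\le\E W_2^2(\xi,\beta).
\]
Take any coupling of $\mu$ and $\eta$. Realize it as $(X,Y)$, with $Y$ conditionally independent of $(I,X_1,\ldots,X_n)$ given $X$. Define
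\[
G=X-\E(Y\mid X)=\E(X-Y\mid\cF,I),\qquad
\bar G=\E(G\mid\cF)=\bar X-\E(Y\mid\cF).
\]
For each fixed $i$, the pair $(X_i,Y)$ couples $\xi_i$ and $\eta$. We use it to bound $\Phi_s(\xi_i,\eta)$.

\emph{The two costs.} The variable $X-\bar X$ is measurable with respect to $(\cF,I)$ and has conditional mean zero given $\cF$. Therefore
\[
\E\langle X-\bar X,X-Y\rangle=\E\langle X-\bar X,G\rangle=\E\langle X-\bar X,G-\bar G\rangle.
\]
Apply \eqref{eq:var} with $y=Y$ and expand $\bar X-Y=(X-Y)-(X-\bar X)$:
\begin{align}
\sum_ip_i\|X_i-Y\|_2^2
&=\|X-Y\|_2^2+2v-2\E\langle X-\bar X,G-\bar G\rangle\notag\\
&\le\|X-Y\|_2^2+(2+1/t)v+t\|G-\bar G\|_2^2.\label{eq:cost1}
\end{align}
Next, $X_i$ is $\cF$-measurable. Jensen's inequality and \eqref{eq:var} with $y=\E(Y\mid\cF)$ give
\begin{equation}\label{eq:cost2}
\sum_ip_i\|X_i-\E(Y\mid X_i)\|_2^2\le\sum_ip_i\|X_i-\E(Y\mid\cF)\|_2^2=v+\|\bar G\|_2^2.
\end{equation}
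Since $s\le t$, orthogonality yields $t\|G-\bar G\|_2^2+s\|\bar G\|_2^2\le t\|G\|_2^2$. Adding $s$ times \eqref{eq:cost2} to \eqref{eq:cost1}, we obtain
\[
\sum_ip_i\Phi_s(\xi_i,\eta)\le\|X-Y\|_2^2+t\|X-\E(Y\mid X)\|_2^2+(2+s+1/t)\,\E W_2^2(\xi,\beta).
\]
The infima over the coupling of $\mu$ and $\eta$, and over $\beta$, give \eqref{eq:step}.

\emph{General random laws.} Let $(\beta_l)$ be dense in $\cP_2$, and let $\xi^{(n)}$ be the first nearest point to $\xi$ among $\beta_1,\ldots,\beta_n$. By dominated convergence, $\E W_2^2(\xi^{(n)},\xi)\to0$. Then $\E\xi^{(n)}\to\E\xi$ by \eqref{eq:convex}, and $\Disp(\xi^{(n)})\to\Disp(\xi)$ by Minkowski's inequality. By Lemma~\ref{lem:lip}, $\Phi_t(\E\xi^{(n)},\eta)\to\Phi_t(\E\xi,\eta)$, and $\Phi_r(\xi^{(n)},\eta)^{1/2}\to\Phi_r(\xi,\eta)^{1/2}$ in $L^2$ for $r\in\{s,t\}$. Both inequalities pass to the limit.
\end{proof}

For $A\subseteq B$, apply the proposition to the conditional distribution of $\nu_B$ given $S_A$, whose mixture is $\nu_A$. Averaging over $S_A$ gives, for $t>0$ and $0\le s\le t$,
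\begin{equation}\label{eq:condstep}
\begin{aligned}
\E\Phi_t(\nu_A,\eta)&\le\E\Phi_t(\nu_B,\eta),\\
\E\Phi_s(\nu_B,\eta)&\le\E\Phi_t(\nu_A,\eta)+(2+s+1/t)\,\U_{B\mid A}.
\end{aligned}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{lemma}[The characteristic-function term]\label{lem:K}
For $A\subseteq B$, we have $0\le\cK(B)-\cK(A)\le\frac14\U_{B\mid A}$. The difference is zero if and only if $Z\indep S_B\mid S_A$.
\end{lemma}

\begin{proof}
Since $\widehat\nu_A(w)=\E\{\widehat\nu_B(w)\mid S_A\}$, orthogonality gives
\begin{equation}\label{eq:K}
\cK(B)-\cK(A)=\E\int|\widehat\nu_B-\widehat\nu_A|^2\,d\gamma.
\end{equation}
The function $x\mapsto e^{i\langle w,x\rangle}$ is $|w|$-Lipschitz, so $|\widehat\mu(w)-\widehat\beta(w)|\le|w|W_2(\mu,\beta)$. A conditional mean minimizes conditional squared error. Hence, for every $\beta$,
\[
\E\Bigl[\int|\widehat\nu_B-\widehat\nu_A|^2d\gamma\Bigm|S_A\Bigr]
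\le\E\Bigl[\int|\widehat\nu_B-\widehat\beta|^2d\gamma\Bigm|S_A\Bigr]
\le\tfrac14\E\{W_2^2(\nu_B,\beta)\mid S_A\}.
\]
Taking the infimum and averaging proves the upper bound. Characteristic functions are continuous and determine laws on $\HH$, and $\gamma$ has full support. Thus \eqref{eq:K} vanishes exactly when $\nu_B=\nu_A$ almost surely, which is the stated conditional independence.
\end{proof}

\begin{lemma}[Normalization]\label{lem:theta}
If $\Ujoint>0$, then $\Ujoint<\cC([d])\le4\Ujoint$ and $1/5\le\theta<1$.
\end{lemma}

\begin{proof}
We have $\cC(\varnothing)=0$. By \eqref{eq:sandwich}, and by \eqref{eq:condstep} with $s=t=1$,
\[
\Ujoint\le\E W_2^2(\nu_{[d]},\rho)\le\cC([d])\le4\Ujoint.
\]
To prove strictness, note that every coupling of $\mu$ and $\rho$ satisfies
\[
\E|X-Y|^2=m_2(\rho)-m_2(\mu)+2\E\langle X,X-\E(Y\mid X)\rangle.
\]
If $\Phi_1(\mu,\rho)=W_2^2(\mu,\rho)$, then $\|X-\E(Y\mid X)\|_2\to0$ along a minimizing sequence for \eqref{eq:Phi}. It follows that $W_2^2(\mu,\rho)=m_2(\rho)-m_2(\mu)$. If $\cC([d])=\Ujoint$, this applies almost surely to $\mu=\nu_{[d]}$. Since $\E m_2(\nu_{[d]})=m_2(\rho)$, we would get $\E W_2^2(\nu_{[d]},\rho)=0$, contradicting $\Ujoint>0$.

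By Lemma~\ref{lem:K}, $b=\cK([d])/\Ujoint$ lies in $[0,1/4]$. The denominator in \eqref{eq:game} is therefore positive, and $1>\theta\ge(1-b)/(4-b)\ge1/5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:condstep} with $s=t=1$ and $\eta=\rho$,
\[
0\le\cC(B)-\cC(A)\le4\U_{B\mid A}.
\]
Together with Lemma~\ref{lem:K} and $0<\theta<1$, this proves \eqref{eq:main}. If $\cG(B)=\cG(A)$, then $\cK(B)=\cK(A)$, so $Z\indep S_B\mid S_A$. Conversely, that independence gives $\nu_B=\nu_A$ almost surely, and both increments vanish.

Clearly $\cG(\varnothing)=0$, so \eqref{eq:main} gives $\cG(A)\le4\U_A$. The equality $\cG([d])=\Ujoint$ follows from this bound if $\Ujoint=0$, and from the definition of $\theta$ otherwise. By \eqref{eq:sandwich},
\[
\cG(A)\ge\theta\,\cC(A)\ge\tfrac15\E W_2^2(\nu_A,\rho)\ge\tfrac15\U_A.
\]
The path decomposition is a telescoping sum.

Finally, a set function with the stated endpoints and constant $C$ would give $\Ujoint\le C\Useq^\pi$ by telescoping. In example \eqref{eq:three}, $\Ujoint/\Useq^\pi\ge(1-\eps)^3(4-3/d)$. This exceeds any $C<4$ for large $d$ and small $\eps$.
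\end{proof}

Corollary~\ref{cor:shapley} follows by averaging over orderings. For its last assertion, the increments are nonnegative and each $A\subseteq[d]\setminus\{j\}$ equals $P_j(\pi)$ with positive probability.

\subsection{Proofs of the chain-rule statements}
\begin{proof}[Proof of Theorem~\ref{thm:chain}]
The case $d=1$ is an identity, so let $d\ge2$. Using one reference law in all strata gives $u_k\le\U_{A_k^\pi}\le\Ujoint$. This proves the upper bound in \eqref{eq:chain}.

Choose $t_1\ge\cdots\ge t_{d-1}>0$ and $t_d=0$. For $k=2,\ldots,d$, apply \eqref{eq:condstep} to $A_{k-1}^\pi\subseteq A_k^\pi$ with $(s,t)=(t_k,t_{k-1})$. For every $\eta\in\cP_2$, the sum of these inequalities gives
\[
\Ujoint\le\E\Phi_0(\nu_{[d]},\eta)\le\E\Phi_{t_1}(\nu_{A_1^\pi},\eta)+\sum_{k=2}^d\Bigl(2+t_k+\frac1{t_{k-1}}\Bigr)u_k.
\]
Bound the first term on the right by \eqref{eq:sandwich} and take the infimum over $\eta$:
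\begin{equation}\label{eq:general}
\Ujoint\le(1+t_1)u_1+\sum_{k=2}^d\Bigl(2+t_k+\frac1{t_{k-1}}\Bigr)u_k.
\end{equation}
The choice $t_1=\cdots=t_{d-1}=1$ is \eqref{eq:weighted}.

To equalize the coefficients, put
\[
y_k=\sin\frac{(2k-1)\pi}{2d+1}\qquad(0\le k\le d+1).
\]
Then $y_1,\ldots,y_d>0$, $y_0=-y_1$ and $y_{d+1}=0$. For $1\le k\le d$,
\begin{equation}\label{eq:sine}
y_{k-1}+2y_k+y_{k+1}=\kappa_dy_k,\qquad
y_k^2-y_{k-1}y_{k+1}=\sin^2\frac{2\pi}{2d+1}>0.
\end{equation}
By the second identity, $t_k=y_{k+1}/y_k$ is decreasing on $1\le k\le d$, and hence admissible. By the first, every coefficient in \eqref{eq:general} equals $\kappa_d$. This proves \eqref{eq:chain}.

For (i), take independent Bernoulli$(\eps)$ attributes and $Z=\prod_jS_j$. Then $\Ujoint=\eps^d(1-\eps^d)$. Only the stratum with all earlier attributes equal to one contributes to $u_k$. It compares Bernoulli$(\eps^{d-k})$ with $\delta_0$, with weights $\eps$ and $1-\eps$. By \eqref{eq:pairs},
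\[
u_k=\eps^{k-1}\cdot\eps(1-\eps)\cdot\eps^{d-k}=(1-\eps)\eps^d.
\]
Thus $\Useq^\pi/\Ujoint\to d$ as $\eps\downarrow0$.

For (ii), let $\eps\downarrow0$ in \eqref{eq:three}. Any valid bound $\Ujoint\le\sum_kc_ku_k$ with $c_k\ge0$ must have $\sum_kc_k\ge4d-3$. The coefficients of \eqref{eq:weighted} sum to exactly $4d-3$.

The same example gives the bound $4-3/d$ in (iii). For $d\le3$, use Lemma~\ref{lem:example} with $a_r=y_{d-r}$. Condition \eqref{eq:nested} is empty for $d=2$. For $d=3$ it reads $\sin(\pi/7)\le\sin(5\pi/7)$, which holds. By \eqref{eq:sine} and the boundary values of $(y_k)$,
\[
a_0^2+\sum_{r=0}^{d-2}(a_r+a_{r+1})^2=\sum_{k=1}^d(y_k+y_{k+1})^2
=\sum_{k=1}^dy_k(y_{k-1}+2y_k+y_{k+1})=\kappa_d\sum_{k=1}^dy_k^2.
\]
Hence $\Ujoint/\Useq^\pi\ge(1-\eps)^3\kappa_d$, and we let $\eps\downarrow0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tail}]
Apply \eqref{eq:chain} to the remaining $d-j$ attributes within each stratum of $S_{A_j^\pi}$, and average over strata. The sequential audits average to $\sum_{k>j}u_k$. The joint disparity in a stratum is the conditional variance of the full-cell quantile function $q(\bS)$. These variances average to
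\[
\E\|q(\bS)-M_{A_j^\pi}\|^2=\cV([d])-\cV(A_j^\pi)=\sum_{k>j}H_k.\qedhere
\]
\end{proof}

\subsection{Independent attributes}
\begin{proof}[Proof of Proposition~\ref{prop:es}]
Fix $j$, put $D=[d]\setminus\{j\}$, and let $A\subseteq D$. Given $\eps>0$, choose an $S_D$-measurable $\zeta$, with values in a countable dense subset of $\cP_2$, such that
\[
\E W_2^2(\nu_{[d]},\zeta)\le\U_{j\mid D}+\eps.
\]
The triangle inequality gives $\E m_2(\zeta)<\infty$. By independence, $\zeta_A=\E(\zeta\mid S_{A\cup\{j\}})$ is $S_A$-measurable, so it is an admissible reference for $\U_{j\mid A}$. Applying \eqref{eq:convex} conditionally on $S_{A\cup\{j\}}$ gives
\[
\U_{j\mid A}\le\E W_2^2(\nu_{A\cup\{j\}},\zeta_A)\le\E W_2^2(\nu_{[d]},\zeta)\le\U_{j\mid D}+\eps.
\]
Thus $\U_{j\mid A}\le\U_{j\mid D}$, and \eqref{eq:es} follows from Corollary~\ref{cor:shapley} and Theorem~\ref{thm:chain}.

For \eqref{eq:enflo}, take a score with $\Law(Z\mid\bS)=f(\bS)$. The midpoint of an optimal coupling, used as the reference law, shows that
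\[
\U_{j\mid D}\le\tfrac14\E W_2^2\bigl(f(\bS),f(\bS^{(j)})\bigr).
\]
The triangle inequality through an arbitrary reference law gives $\E W_2^2(f(\bS),f(-\bS))\le4\Ujoint$. Combining these bounds with \eqref{eq:es} and $\kappa_d<4$ proves the claim.
\end{proof}

\end{document}
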